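# Exact Conic Formulations of Spectral Risk Measures When Scenario Probabilities Are Uncertain

Claude

*Autonomous unpublished manuscript*

**Abstract**

On $K$ scenarios with probabilities $p$, a spectral risk measure with distortion function $g$ is a maximum of expectations over the probability vectors $y$ that satisfy $y(S)\le g(p(S))$ for all $2^K$ events $S$. Robust models with uncertain probabilities use the convex set of all such pairs $(p,y)$, with $p$ ranging over the whole simplex. We prove that this set has exact formulations of size polynomial in $K$ over linear, second-order, semidefinite, power and exponential cones if and only if $g$ is semialgebraic. In that case a semidefinite formulation of size $O(K^3)$ exists, with a constant depending only on $g$, even when the spectrum is unbounded. Unless the spectrum is step-like, large matrix inequalities are unavoidable: an exact formulation by matrix inequalities of order at most $d$ needs at least $2^{K-d-2}$ of them. As an application, we write the worst-case problem over an $\mathcal L^1$-ball of spectra and a set of probability vectors as one semidefinite program, for a semialgebraic nominal distortion and semidefinite representable data.

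**Keywords:** spectral risk measure, distributionally robust optimization, extended formulation, semidefinite programming, lower bounds

## 1 Introduction

A spectral risk measure (SRM) averages the quantiles of a loss against a non-decreasing weight, the risk spectrum [1]. It has two inputs, the spectrum and the distribution, and in practice neither is known exactly. Wang and Xu [2] guard against errors in the first by taking the worst case over a ball of spectra, and they analyse sensitivity to the second. For computation they fix the scenario probabilities and approximate the spectra by step-like functions. The obstacle to a direct treatment is that the weight of a scenario depends on its rank, which changes with the decision. We ask when this obstacle can be removed by an exact convex formulation of moderate size, even if the probabilities are uncertain.

Two cases are well understood. A step-like spectrum gives a finite mixture of conditional values at risk and hence a linear program [3]. For fixed uniform probabilities, Bertsimas and Brown [4] give a linear program of polynomial size for every spectrum. For uncertain probabilities, general distortion risk measures were left open in the survey of Postek, den Hertog and Melenberg [5]. The closest result to ours is due to Jin, Laeven and den Hertog [6]. They derive an exact convex reformulation with one nonlinear term for each of the $2^K-2$ nontrivial events, and express it through quadratic, power and exponential cones for many distortions. Because of its size, they then develop convergent approximation algorithms.

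Our analysis uses the correspondence between formulations and factorizations of slack matrices, due to Yannakakis [7] and Gouveia, Parrilo and Thomas [8]. Scheiderer [9] proves that closed convex semialgebraic sets in the plane are second-order cone representable, which deals with one event at a time. Fawzi [10], Averkov [11] and Saunderson [12] give obstructions to the existence of formulations over small cones. In our setting such formulations exist, and the issue is their size.

The paper makes three contributions.

First, for every semialgebraic distortion we replace the $2^K$ event constraints by a semidefinite system of size $O(K^3)$. The system is exact jointly in the probabilities and the risk weights. It requires no lower bound on the probabilities and allows kinks, vanishing curvature and unbounded spectra.

Second, we show that the other standard cones cannot do the same. For a spectrum that is not step-like, the exponential number of constraints in [6] is optimal up to a constant factor among formulations over three-dimensional second-order, power and exponential cones. For a distortion that is not semialgebraic, this remains true when semidefinite cones of any number and order are added. These bounds concern exact formulations valid on the whole probability simplex.

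Third, we treat the $\mathcal L^1$-ball model of [2] without step-like approximation, together with ambiguity in the probabilities, when the nominal distortion is semialgebraic.

Section 2 states the main theorem. Section 3 constructs the formulation, Section 4 proves the lower bounds, and Section 5 gives the application.

## 2 Problem setup

Let $\mathfrak S$ be the set of non-negative, non-decreasing functions $\sigma$ on $[0,1)$ with integral one. The *distortion function* of $\sigma$ is $g(t)=\int_{1-t}^1\sigma$. It is continuous, concave and non-decreasing, with $g(0)=0$ and $g(1)=1$. The spectrum is step-like exactly when $g$ is piecewise linear, which here always means with finitely many pieces.

Let $\Delta_K$ be the probability simplex on $[K]=\{1,\dots,K\}$, $K\ge2$, and write $p(S)=\sum_{i\in S}p_i$. For $p\in\Delta_K$ and losses numbered so that $x_1\ge\dots\ge x_K$, the SRM is

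$$M^p_\sigma(x)=x_K+\sum_{j<K}(x_j-x_{j+1})\,g(p_1+\dots+p_j).\tag{2.1}$$

### 2.1 Joint risk envelope

Following [6], consider the compact convex set

$$\mathcal U_K(g):=\{(p,y)\in\Delta_K\times\Delta_K:\ y(S)\le g(p(S))\ \text{for all } S\subset[K]\}.$$

By the greedy theorem for submodular functions [13], $M_\sigma^p(x)=\max\{x^Ty:(p,y)\in\mathcal U_K(g)\}$. The worst-case SRM over any set $\mathcal P$ of probability vectors is obtained by adding the constraint $p\in\mathcal P$. Thus one formulation of $\mathcal U_K(g)$ serves all ambiguity sets.

**Definition 2.1 (Formulation)** A *formulation* of a set over closed convex cones $C_1,\dots,C_n$ expresses it as $\pi(\mathcal L\cap(C_1\times\dots\times C_n))$, where $\mathcal L$ is an affine subspace and $\pi$ is an affine map. The *width* $d_k$ of $C_k$ is its order if $C_k$ is a cone of positive semidefinite matrices, and its dimension otherwise. The *size* is $\sum_kd_k$.

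A set or map is called *tame* if it is definable, with real parameters, in the structure $\mathbb R_{\rm an,exp}$. All semialgebraic cones, all power cones and the exponential cone are tame.

### 2.2 Main result

**Theorem 2.1** *Let $g$ be the distortion function of some $\sigma\in\mathfrak S$.*

*(i) If $g$ is semialgebraic, then $\mathcal U_K(g)$ has a formulation with $O(K)$ semidefinite cones of order $K+2$, $O(K^2)$ of order 2 and $O(K^3)$ of order 1. The constants depend only on $g$.*

*(ii) If $g$ is not piecewise linear and $K\ge3$, then every formulation of $\mathcal U_K(g)$ over tame cones satisfies*

$$\sum_{k:\,d_k\ge2}2^{d_k}\ \ge\ 2^{K-2}.$$

*(iii) If $g$ is not semialgebraic and $K\ge 3$, then every formulation of $\mathcal U_K(g)$ over semidefinite cones and tame cones of dimension at most three has at least $2^{K-5}$ cones that are not semidefinite.*

For Wang's power distortion $g(t)=t^\nu$, $0<\nu<1$, part (i) applies when $\nu$ is rational and part (iii) when it is irrational. Part (iii) also applies to the exponential spectrum. Linear inequalities do not enter the sum in part (ii), so no number of them helps.

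**Corollary 2.1** *(i) The sets $\mathcal U_K(g)$ have formulations of size polynomial in $K$ over linear, second-order, semidefinite, and three-dimensional power and exponential cones if and only if $g$ is semialgebraic.*

*(ii) Let $g$ be semialgebraic and not piecewise linear, $K\ge3$ and $4\le d\le K+2$. Among formulations over semidefinite cones of order at most $d$, the least number of cones of order at least 2 lies between $2^{K-d-2}$ and $O(d^22^{K-d})$.*

**Proof.** Part (i). A second-order cone of dimension $n$ has a formulation over at most $n$ semidefinite cones of order 2 [14]. Now apply Theorem 2.1(i) and (iii).

Part (ii). The lower bound is Theorem 2.1(ii). For the upper bound, keep $d-4$ scenarios and merge the others into two groups in all $2^{K-d+4}$ ways. A pair in $\Delta_K\times\Delta_K$ lies in $\mathcal U_K(g)$ exactly when all merged pairs lie in $\mathcal U_{d-2}(g)$. Apply Theorem 2.1(i) to each of them. ■

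In the setting of Corollary 2.1(ii), polynomial size therefore forces a block of order $K-O(\log K)$. The simplest case shows how such a block is used.

**Example 2.1** The experiments in [2] use the nominal spectrum $\frac12(1-t)^{-1/2}$, that is, $g(t)=\sqrt t$. A pair $(p,y)\in\Delta_K\times\Delta_K$ lies in $\mathcal U_K(g)$ if and only if there is a matrix $W$ with

$$W_{ij}\ge0,\qquad W\mathbf 1=p,\qquad \tfrac12(W+W^T)-yy^T\ \text{positive semidefinite}.$$

Indeed, these conditions give $y(S)^2\le\mathbf 1_S^TW\mathbf 1_S\le p(S)$. Conversely they are convex, and at the greedy vertex of an ordering they hold with $W_{ii}=y_i^2$, $W_{ij}=2y_iy_j$ if $j$ precedes $i$, and $W_{ij}=0$ otherwise. Pairwise precedence variables of this kind go back at least to the queueing formulations in [15].

### 2.3 Slack of the event constraints

An *arrangement* is a partition of $[0,1]$ into intervals $I_1,\dots,I_K$, possibly of length zero, placed in any order. It defines the point $p_i=|I_i|$, $y_i=\int_{I_i}dg$. These are the greedy vertices, so $\mathcal U_K(g)$ is their convex hull.

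Within $\Delta_K\times\Delta_K$, the set $\mathcal U_K(g)$ is described by the inequalities

$$\Lambda_{S,m}(p,y):=g(m)+g'(m)(p(S)-m)-y(S)\ge0,$$

where $m$ runs through any dense subset of $(0,1)$ on which $g$ is differentiable. Put

$$\ell_m(t):=g(m)+g'(m)(t-m)-g(t)\ge0.$$

At an arrangement, with $E=\bigcup_{i\in S}I_i$, we have

$$\Lambda_{S,m}=\ell_m(0)+\int_Ed\ell_m.\tag{2.2}$$

If $E=[0,\tau]$, this equals $\ell_m(\tau)$. Non-negativity of (2.2) is a form of the Jensen–Steffensen inequality [16]. What we need is a proof of it that has bounded degree in the indicator function of $E$.

## 3 Construction of the semidefinite formulation

### 3.1 Certificates

Let $E$ range over finite unions of subintervals of a fixed interval, and let $r$ be a parameter. Each of the symbols $\chi,\chi_j$ stands for $\mathbf 1_E$ or $1-\mathbf 1_E$.

**Definition 3.1 (Certified function)** A function $\Phi(r,E)$ is *certified* if it is a finite sum of terms $\alpha(r)\Psi(r,E)$, where $\alpha\ge0$ and $\Psi$ has one of the forms

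- (a) $\int\varphi(u_1,\dots,u_k)\chi_1(u_1)\cdots\chi_k(u_k)\,du$, with $k\le3$;
- (b) $\iint\varphi(u,v)\chi_1(u)\chi_2(v)(\theta(r)-\vartheta(u))^2\,du\,dv$;
- (c) $(\theta(r)-F(E))^2$ or $\int\varphi(u)\chi(u)(\theta(r)-F_u(E))^2\,du$.

Here $\varphi\ge0$ is integrable, $\vartheta$ is bounded, and $F,F_u$ are uniformly bounded affine functionals of $\mathbf 1_E$. None of them depends on $r$. We write $\Phi\succeq\Phi'$ if $\Phi-\Phi'$ is certified.

The class is preserved by piecewise analytic monotone changes of variable, by replacing $E$ with its complement, and by enlarging the underlying interval.

**Lemma 3.1** *If (2.2) is a certified function of $(m,E)$, with finitely many values of $m$ excluded, then the conclusion of Theorem 2.1(i) holds.*

**Proof.** Let $e\in\{0,1\}^K$ be the indicator vector of $S$. Substitute $\mathbf 1_E=\sum_ie_i\mathbf 1_{I_i}$ and $1-\mathbf 1_E=\sum_i(1-e_i)\mathbf 1_{I_i}$.

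A term of type (a) becomes a sum of at most $K^3$ products of a non-negative function of $(S,m)$ with a non-negative function of the arrangement. A term of type (b) becomes a sum of $K^2$ positive semidefinite forms in $(\theta(m),1)$. A term of type (c) becomes a sum of at most $K$ positive semidefinite forms in $(\theta(m),1,e_1,\dots,e_K)$. Each form has a matrix depending only on the arrangement and a non-negative multiplier depending only on $(S,m)$.

Hence at every arrangement

$$\Lambda_{S,m}(p,y)=\sum_k\langle A_k(S,m),X_k\rangle\quad\text{for all }S,m,\tag{3.1}$$

where $A_k(S,m)$ and $X_k$ are positive semidefinite matrices of the stated number and orders, and $X_k$ depends only on the arrangement.

Now regard (3.1) as a linear system in $(p,y)\in\Delta_K\times\Delta_K$ and positive semidefinite $X_k$. Its projection on $(p,y)$ is convex, contains all arrangement points, and satisfies $\Lambda_{S,m}\ge0$. It therefore equals $\mathcal U_K(g)$. ■

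Both sides of (3.1) are polynomials of degree at most three in $e$, with coefficients in a fixed finite-dimensional space of functions of $m$. Comparing coefficients reduces (3.1) to $O(K^3)$ equations.

For the local analysis we work on an interval $[0,\delta]$ with variable $s$, and $r\in(0,\delta]$. Define

$$L(f):=f(0)+\int_Edf,\qquad {\rm Inv}[\varphi]:=\iint_{u<v,\ u\notin E,\ v\in E}\varphi(u,v)\,du\,dv,$$

$$f^+(s):=\int_{E\cap[s,\delta]}df,\qquad f^-(s):=\int_{[0,s]\setminus E}df.$$

**Lemma 3.2** *Let $\beta,\theta$ be analytic on $[0,\delta]$ and $q(s)=\theta(s)-\theta(r)$. Then*

$$L(\beta q^2)=\beta(0)L(q)^2+\int_E(q+q^+)^2d\beta+\int_{E^c}(q^+)^2d\beta+{\rm Inv}[2(\beta q)'(u)\theta'(v)].\tag{3.2}$$

*If $\beta(0)=0$ and $\beta'>0$ on $(0,\delta]$, then also*

$$L(\beta q^2)\succeq{\rm Inv}\Big[\Gamma(u,v)-\frac{2\beta(u)\beta'(u)\theta'(v)^2}{\beta'(v)}\Big],\tag{3.3}$$

*where $\Gamma(u,v)=2\theta'(v)\{(\beta\theta)'(u)-\theta(v)\beta'(u)\}$ is the value of $-\partial_r\partial_s(\beta q^2)$ at $(r,s)=(v,u)$.*

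The right side of (3.3) does not depend on $r$. This will allow the contributions of different squares to cancel.

**Proof.** The function $\beta\{(q+q^+)^2-q^2\}$ vanishes at $\delta$. On $E$ the sum $q+q^+$ is locally constant, so the derivative is $\beta'(q+q^+)^2-(\beta q^2)'$. Off $E$ the function $q^+$ is locally constant, so the derivative is $\beta'(q^+)^2+2(\beta q)'q^+$. Integration gives (3.2).

For (3.3), consider the term of type (c)

$$Q:=\int_E\Big(q+q^++\frac{\beta^-\theta'}{\beta'}\Big)^2d\beta.$$

By Fubini's theorem, its cross terms are

$$2\int_Eq\,\beta^-d\theta={\rm Inv}[2\beta'(u)q(v)\theta'(v)],\qquad 2\int_Eq^+\beta^-d\theta=\int_{E^c}(q^+)^2d\beta.$$

Since $2(\beta q)'(u)\theta'(v)-2\beta'(u)q(v)\theta'(v)=\Gamma(u,v)$, identity (3.2) becomes

$$L(\beta q^2)=Q+{\rm Inv}[\Gamma]-\int_E\frac{\beta^-(v)^2\theta'(v)^2}{\beta'(v)}\,dv.$$

Finally,

$$\beta^-(v)^2=\int_{[0,v]\setminus E}2\beta\,d\beta-2\iint_{u'<u<v,\ u'\in E,\ u\notin E}d\beta(u')\,d\beta(u).$$

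The double integral contributes a term of type (a), and (3.3) follows. ■

### 3.2 Power functions

For an integer $a\ge1$ and a function $Y$, put

$$D_{a,Y}(r,s):=Y(s)-Y(r)-\frac{Y'(r)}{ar^{a-1}}(s^a-r^a).$$

This is the unique function $Y(s)-c_1s^a-c_0$ with a double zero at $s=r$. We write $D_{a,b}$ when $Y=s^b$. For integers $0<a<b$, comparison of coefficients gives

$$D_{a,b}=(s-r)^2\sum_{j=0}^{b-2}h_j\,r^{b-2-j}s^j,\qquad h_j=\min\Big\{(j+1)\frac{b-a}{a},\ b-1-j\Big\}>0.\tag{3.4}$$

Call a pair $0<a<b$ *dyadic* if $a/b=1-2^{-J}$ for an integer $J\ge1$.

**Lemma 3.3** *For a dyadic pair of integers, $L(D_{a,b})\succeq\frac12b(b-a)\,{\rm Inv}[u^{b-2}]$.*

Thus $L(D_{a,b})$ is certified with a surplus. The surplus will absorb the errors that arise for other exponents and for higher-order terms.

**Proof.** Put $k_j=b2^{-j}$ and $k=k_J=b-a$. Repeated squaring, as in the conic representation of powers [14], gives the telescoping identity

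$$\frac ak D_{a,b}=r^b-2^Jr^ks^a+(2^J-1)s^b=\sum_{j=1}^J2^{j-1}s^{b-2k_j}(s^{k_j}-r^{k_j})^2.$$

Apply (3.2) to the term $j=1$, for which $\beta=1$ and the kernel equals $\Gamma$. Apply (3.3) to the other terms. The kernels $\Gamma$ add up to $-\partial_r\partial_s$ of the left side at $(v,u)$, which is $ab\,u^{a-1}v^{k-1}$.

For $j\ge2$ put $n=b-2k_j\ge b/2$. For $u\le v$, the kernel subtracted in (3.3), multiplied by $2^{j-1}$, is

$$2^jk_j^2\,u^{2n-1}v^{b-2n-1}\le b^22^{-j}u^{a-1}v^{k-1}.$$

Moreover $\sum_{j=2}^Jb^22^{-j}=b(b/2-k)\le ab/2$. Hence

$$\frac akL(D_{a,b})\succeq\frac{ab}2{\rm Inv}[u^{a-1}v^{k-1}]\succeq\frac{ab}2{\rm Inv}[u^{b-2}].\qquad■$$

### 3.3 General algebraic branches

A *Nash germ* is an analytic germ at $0$ that satisfies a nonzero polynomial equation. The next lemma is a version of Scheiderer's decomposition of tangents [9, Proposition 3.5 and Theorem 4.5]. We prove it because we need the values of the coefficients at the origin.

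**Lemma 3.4** *Let $0<A<B$ be integers and $Y=s^B(1+\eta)$, where $\eta$ is a Nash germ with $\eta(0)=0$. Near the origin, $D_{A,Y}$ is a finite sum of terms*

$$r^{B-2-j}s^j\,\alpha(r)\beta(s)(\theta(s)-\theta(r))^2,\qquad0\le j\le B-2,$$

*with $\alpha,\beta,\theta$ analytic, $\alpha(0)>0$, $\theta(0)=0$ and $\beta(0)=\theta'(0)=1$. For each $j$, the values $\alpha(0)$ add up to the coefficient $h_j$ of $D_{A,B}$ in (3.4).*

**Proof.** *Step 1: a nonsingular equation.* Choose a nonzero polynomial $P(s,y)$ of least degree in $y$ with $P(s,\eta(s))=0$. Then $P_y(s,\eta(s))$ vanishes to some finite order $\kappa$. Write $\eta=\eta_0+s^{\kappa+1}\zeta$, where $\eta_0$ is the Taylor polynomial of degree $\kappa$. Taylor's formula in $y$ shows that

$$G(s,z):=s^{-2\kappa-1}P(s,\eta_0(s)+s^{\kappa+1}z)$$

is a polynomial, with $G(s,\zeta(s))=0$ and $G_z(0,\zeta(0))\ne0$.

*Step 2: quadratic forms.* Let $\mathcal T$ be the ring of finite sums $\alpha(r)\beta(s)$ of analytic germs. Put $\omega=(s-r,\ \zeta(s)-\zeta(r))^T$, and let $\mathcal Q$ be the set of forms $\omega^TC\omega$ with $C$ symmetric and entries in $\mathcal T$.

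Expanding $G(s,\zeta(s))=0$ around $(r,\zeta(r))$ and dividing by $G_z(r,\zeta(r))$ gives $D_{1,\zeta}\in\mathcal Q$. We also have

$$D_{1,s^k\zeta}=r^kD_{1,\zeta}+\zeta(r)D_{1,k}+(s^k-r^k)(\zeta(s)-\zeta(r)),\qquad D_{A,W}=D_{1,W}-\frac{W'(r)}{Ar^{A-1}}D_{1,A}.$$

The function $W=s^B\eta$ is a linear combination of $s^k$ and $s^k\zeta$ with $k\ge B+1$. So $D_{A,W}$ is a sum of elements of $\mathcal Q$ multiplied by monomials of degree $B-1$ in $(r,s)$. Adding (3.4), we obtain

$$D_{A,Y}=\sum_{j=0}^{B-2}r^{B-2-j}s^j\,\omega^TC_j\omega,\qquad C_j(0,0)={\rm diag}(h_j,0).$$

*Step 3: positivity.* We can write $0=G(s,\zeta(s))-G(r,\zeta(r))=c^T\omega$, with $c\in\mathcal T^2$ and $c(0,0)=\nabla G(0,\zeta(0))$. Replace $C_j$ by $C_j+cc^T$. It is now positive definite at the origin, and $w^TC_j(0,0)w=h_j$ for $w=(1,\zeta'(0))^T$.

A positive definite $2\times2$ matrix is a strictly positive combination of three linearly independent matrices $v_iv_i^T$. After a small perturbation and rescaling, $v_i^Tw=1$. Therefore $C_j=\sum_i\gamma_iv_iv_i^T$, where the $\gamma_i\in\mathcal T$ are positive at the origin and their values there add up to $h_j$. Also $v_i^T\omega=\theta_i(s)-\theta_i(r)$ with $\theta_i(0)=0$ and $\theta_i'(0)=1$.

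It remains to write each such $\gamma$ as a sum of products of germs that are positive at $0$. The difference $\gamma-\gamma(0,0)$ is a sum of products $\alpha\beta$ with $\alpha(0)\beta(0)=0$. For each product choose $\lambda>|\alpha(0)|$ and $\mu>|\beta(0)|$ with $\lambda\mu$ small, and use

$$\alpha\beta+\lambda\mu=\tfrac12(\lambda+\alpha)(\mu+\beta)+\tfrac12(\lambda-\alpha)(\mu-\beta).$$

The remaining constant $\gamma(0,0)-\sum\lambda\mu$ is positive. Normalizing $\beta(0)=1$ completes the proof. ■

**Proposition 3.1** *Let $0<a<b$ be integers and $Y=s^b(1+\eta)$, where $\eta$ is a Nash germ with $\eta(0)=0$. Then $L(D_{a,Y})$ is certified for all sufficiently small $\delta$.*

**Proof.** *Step 1: a chain of dyadic pairs.* Fix $\nu=1-2^{-J}$ with $\nu^2b>a$. For large $J'$, let $l$ be the largest number of the form $a(1-2^{-J'})^{-i}$, $i=0,1,\dots$, below $\nu^2b$. Put $n=l/\nu$ and $n'=l/\nu^2$. As $J'\to\infty$, $n'$ tends to $b$ from below. We can therefore fix $J'$ so that

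$$2n'(b-n')\le\tfrac12n(n-l).\tag{3.5}$$

This gives a chain $a,\dots,l,n,n'$ of rational numbers in which consecutive pairs are dyadic. Substituting $s^M$ for $s$ multiplies all exponents by $M$ and preserves (3.5), so we may assume that they are integers.

By the uniqueness noted in Section 3.2,

$$D_{i,Y}=D_{j,Y}+\frac{Y'(r)}{jr^{j-1}}D_{i,j}.$$

In view of Lemma 3.3, it suffices to treat $D_{l,Y}$. Put $A=n'-n$, $B=b-n$ and $\tilde Y=Y/s^n$. The same uniqueness gives

$$D_{l,Y}=\frac{Y'(r)}{nr^{n-1}}D_{l,n}+\frac{\tilde Y'(r)}{Ar^{A-1}}D_{n,n'}+s^nD_{A,\tilde Y}.$$

For small $r$, the first coefficient is at least $r^B$ and the second is positive. Lemma 3.3 yields

$$L(D_{l,Y})\succeq L(s^nD_{A,\tilde Y})+{\rm Inv}[c_{-1}r^Bu^{n-2}],\qquad c_{-1}:=\tfrac12n(n-l).\tag{3.6}$$

*Step 2: the remaining term.* Decompose $D_{A,\tilde Y}$ by Lemma 3.4. Apply (3.2) to each term of $s^nD_{A,\tilde Y}$, with the weight $\hat\beta(s)=s^{n+j}\beta(s)$, which is increasing near $0$. The squares in (3.2) are certified, and the kernel is

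$$2r^{B-2-j}\alpha(r)\,(\hat\beta\theta)'(u)\theta'(v)\ -\ 2r^{B-2-j}\alpha(r)\theta(r)\,\hat\beta'(u)\theta'(v).$$

Each of the two parts is a non-negative function of $r$ times a non-negative function of $(u,v)$. As $\delta\to0$, they are asymptotic, factor by factor, to

$$2\alpha(0)(n+j+1)\,r^{B-2-j}u^{n+j}\qquad\text{and}\qquad2\alpha(0)(n+j)\,r^{B-1-j}u^{n+j-1}.$$

If $f\ge f_0\ge0$ are functions of $r$ and $\varphi\ge\varphi_0\ge0$ are functions of $(u,v)$, then $f\varphi-f_0\varphi_0=(f-f_0)\varphi+f_0(\varphi-\varphi_0)$ gives terms of type (a). So for every $\epsilon>0$ and sufficiently small $\delta$, (3.6) implies

$$L(D_{l,Y})\succeq{\rm Inv}\Big[\sum_{j=-1}^{B-1}c_j\,r^{B-1-j}u^{n+j-1}\Big],\tag{3.7}$$

where $c_j=2(n+j)\{(1-\epsilon)h_{j-1}-(1+\epsilon)h_j\}$ for $j\ge0$, and $h_{-1}=h_{B-1}=0$.

*Step 3: absorbing the negative coefficients.* At $\epsilon=0$ we have

$$c_j=-2(n+j)\frac{B-A}A\quad(0\le j<A),\qquad c_j=2(n+j)\quad(A\le j<B).$$

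Since $n+A=n'$ and $B-A=b-n'$, condition (3.5) gives

$$\sum_{0\le j<A}|c_j|<2n'(b-n')\le\min\Big\{c_{-1},\ \sum_{j\ge A}c_j\Big\}.$$

The signs, and the strict inequality between the outer terms, persist for small $\epsilon$.

The negative coefficients can thus be matched simultaneously with equal amounts of $c_{-1}$ and of the coefficients with $j\ge A$. So the polynomial in (3.7) is a non-negative combination of monomials and of monomial multiples of the trinomials

$$r^k-r^{k-i}u^i+u^k=\frac ikD_{i,k}(r,u)+\frac ikr^k+\Big(1-\frac ik\Big)u^k,\qquad0<i<k.$$

By (3.4), the right side of (3.7) is a sum of terms of types (a) and (b). ■

### 3.4 Proof of Theorem 2.1(i)

Let $[c_1,c_2]\subset[0,1]$ and $c_1<m<c_2$. The slack (2.2) equals

$$\int_{[0,c_1]\setminus E}(g'(u)-g'(m))\,du+\Big[\ell_m(c_1)+\int_{E\cap[c_1,c_2]}d\ell_m\Big]+\int_{E\cap[c_2,1]}(g'(m)-g'(u))\,du.\tag{3.8}$$

If $c_1>0$, the first integrand is the sum of the non-negative functions $g'(u)-g'_+(c_1)$ and $g'_+(c_1)-g'(m)$. Hence the first integral is certified, and likewise the last. Call $[c_1,c_2]$ *good* if $g$ is differentiable in its interior and the bracket is certified. We show that all sufficiently short intervals with a given endpoint $c\in[0,1]$ are good.

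Consider the right side of $c$. If $g$ is affine there, the bracket is zero. Otherwise, by Puiseux's theorem [17, Chapter 8], $g(c+s^k)$ is a Nash germ for some integer $k\ge1$. The span of $s^k$ and $g(c+s^k)-g(c)$ has a basis $X,Y$ with leading terms $s^a,s^b$, where $0<a<b$. Taking $X^{1/a}$ as a new parameter, we obtain an increasing parametrization $t(s)$ with $X=s^a$ and $Y$ as in Proposition 3.1.

For $m=t(r)$, the function $\ell_m(t(s))$ lies in the span of $1,X,Y$ and has a double zero at $r$. It is therefore a multiple of $D_{a,Y}(r,s)$. The multiple is non-negative because $D_{a,Y}(r,0)>0$ for small $r$. So the bracket is a non-negative function of $r$ times $L(D_{a,Y})$, and Proposition 3.1 applies.

On the left side of $c=c_2$, the bracket equals $\ell_m(c_2)-\int_{[c_1,c_2]\setminus E}d\ell_m$. With a decreasing parametrization $t(s)$ this is again the functional $L$, taken for the complement of $E$. The same argument applies.

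By compactness, finitely many good intervals cover $[0,1]$. Exclude their endpoints and assign every other $m$ to one interval containing it. Multiply each certificate for (3.8) by the indicator of this assignment, and add. Lemma 3.1 completes the proof. ■

## 4 Lower bounds

We follow each cone of a formulation as the scenario probabilities tend to zero one after another. For every event, some cone must supply the curvature of $g$ in the limit. We show that a cone of width $d$ can do this for at most $2^d$ events.

We use the following standard facts [18, 19]. Sets and maps defined from tame ones by first-order formulas are tame. A tame family of non-empty sets has a tame selection. A tame function of one variable is analytic and monotone on each of finitely many intervals that cover its domain up to a finite set. In particular, a bounded tame function has one-sided limits.

### 4.1 Limits of a factorization

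Fix a formulation of $\mathcal U_K(g)$ over tame cones, with $K\ge 3$ and $g$ not piecewise linear. Then $g(t)=\max\{y_1:(p,y)\in\mathcal U_K(g),\ p_1=t\}$ is tame. Choose a compact interval $J\subset(0,1)$ near which $g$ is analytic and $g''<0$. If $g$ is not semialgebraic, one of its analytic pieces is not algebraic. In that case we take $J$ inside this piece, so that $g$ is not semialgebraic on any subinterval of $J$.

Replacing each $C_k$ by a face, we may assume that $\mathcal L$ meets the relative interior of the product. This preserves tameness and semidefiniteness and does not increase widths. Since $\Lambda_{S,m}$ has minimum zero on $\mathcal U_K(g)$, conic duality gives, as in [8], elements $A_k(S,m)\in C_k^*$ with

$$\Lambda_{S,m}(\pi X)=\sum_k\langle A_k(S,m),X_k\rangle\quad\text{for all feasible }X.\tag{4.1}$$

Choose $A_k(S,\cdot)$ tame, and shrink $J$ so that these maps are analytic near $J$. Choose also a tame feasible preimage $X(p,y)$ of each point of $\mathcal U_K(g)$.

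Put $N=K-2$, and for $T\subset[N]$ put $\hat T=T\cup\{K-1\}$. Let $V_k$ be the set of functions

$$(T,m)\mapsto\langle A_k(\hat T,m),X\rangle\quad(m\in J),\qquad X\in C_k,$$

together with their pointwise limits. These functions are non-negative and lie in a space of dimension at most $\dim C_k$.

If $C_k$ is semidefinite, taking limits adds nothing. Indeed, $X$ may be compressed to the sum of the ranges of the matrices $A_k(\hat T,m)$. A finite sum of these matrices is positive definite on that space, so convergent sequences of functions come from bounded sequences of matrices.

For $T\subset[N]$, $\tau\in{\rm int}\,J$ and small $w_1,\dots,w_N>0$, arrange the scenarios in the order

$$K-1;\quad T\text{ in increasing order};\quad[N]\setminus T\text{ in decreasing order};\quad K.$$

Give scenario $i\le N$ the length $w_i$, and choose the two other lengths so that $\hat T$ fills $[0,\tau]$. The preimage of this arrangement defines an element $f_k^N[T,\tau,w]\in V_k$. By (4.1) these functions are uniformly bounded, so the limits

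$$f_k^{i-1}[T,\tau,w_1,\dots,w_{i-1}]:=\lim_{w_i\downarrow0}f_k^i[T,\tau,w_1,\dots,w_i]\in V_k$$

exist for $i=N,\dots,1$. By continuity, $\sum_kf_k^i$ is the slack of the arrangement with $w_{i+1}=\dots=w_N=0$. In particular,

$$\sum_kf^i_k[T,\tau,w](T,m)=\ell_m(\tau).\tag{4.2}$$

Each summand in (4.2) is non-negative and vanishes at $m=\tau$. As a function of $m$, it lies in a bounded subset of a fixed finite-dimensional space of analytic functions. Hence there are a constant $C$ and uniformly bounded tame functions $\kappa_k^i\ge0$ such that

$$\big|f_k^i[T,\tau,w](T,m)-\kappa_k^i(T,\tau,w)(m-\tau)^2\big|\le C|m-\tau|^3.\tag{4.3}$$

Moreover $\kappa_k^i\to\kappa_k^{i-1}$ as $w_i\downarrow0$, and $\sum_k\kappa^0_k(T,\tau)=-g''(\tau)/2>0$.

Choose a compact interval $J'\subset{\rm int}\,J$ and $c>0$ so that each $\kappa^0_k(T,\cdot)$ is either identically zero or at least $2c$ on $J'$. In the second case we say that $C_k$ *serves* $T$. Every $T\subset[N]$ is served by some cone.

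**Lemma 4.1** *A cone of width $d$ serves at most $2^d$ sets. A cone of width at most one serves none.*

**Proof.** For width at most one, the functions $f^0_k[T,\tau](T,\cdot)$ are multiples of a single function. If $T$ were served, that function would vanish at every $\tau\in J'$ with nonzero second derivative, which is impossible.

Now suppose that $C_k$ has width $d$ and serves more than $2^d$ sets. Let $i_1$ be the first index on which these sets do not all agree, and split them according to that index. Pick $T_1$ in the smaller part and continue with the larger part. This gives served sets $T_1,\dots,T_{d+1}$ and indices $i_1<\dots<i_{d+1}$ such that

$$i_a=\min(T_a\triangle T_b)\quad\text{whenever }a<b.$$

Fix $a$ and write $i=i_a$. For $m\in J'$, put $\tau=m+w_i$ if $i\in T_a$, and $\tau=m-w_i$ otherwise. Let $F_a=f_k^i[T_a,\tau,w]$.

In the arrangement with $w_{i+1}=\dots=w_N=0$, scenario $i$ occupies the interval between $m$ and $\tau$. For $b>a$, the set $T_b$ agrees with $T_a$ before $i$ and differs at $i$. Hence $\hat T_b$ fills $[0,m]$ and has slack $\ell_m(m)=0$. Consequently

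$$F_a(T_b,m)=0\quad\text{for }b>a.\tag{4.4}$$

Next we arrange that $F_a(T_a,m)>0$. Choose $w_1,\dots,w_i$ successively small, with $Cw_i<c$. By bounded convergence and continuity of translation in $\mathcal L^1$, we can ensure that

$$\int_{J'}\big|\kappa^i_k(T_a,m\pm w_i,w)-\kappa_k^0(T_a,m)\big|\,dm<\frac{c|J'|}{d+1}.$$

Then $\kappa_k^i(T_a,\tau,w)\ge c$, except for $m$ in a set of measure less than $|J'|/(d+1)$. For all other $m$, (4.3) gives $F_a(T_a,m)\ge(c-Cw_i)w_i^2>0$.

Make this choice separately for each $a$. Some $m\in J'$ avoids all $d+1$ exceptional sets. For this $m$, the matrix $(F_a(T_b,m))_{a,b}$ is triangular with positive diagonal. It has rank $d+1$, which is impossible if $\dim C_k\le d$.

If $C_k$ is semidefinite of order $d$, write the entries as $\langle A_b,X_a\rangle$ with positive semidefinite matrices. By (4.4), $X_a$ annihilates the ranges of all $A_b$ with $b>a$, but it does not annihilate the range of $A_a$. The sums of these ranges form a strict chain of $d+1$ nonzero subspaces of $\mathbb R^d$, which is again impossible. ■

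### 4.2 Proof of Theorem 2.1(ii) and (iii)

Part (ii). All $2^{K-2}$ subsets of $[N]$ are served, so the inequality follows from Lemma 4.1.

Part (iii). Suppose that fewer than $2^{K-5}$ cones are not semidefinite. Each serves at most eight sets, so some $T$ is served by none of them.

For such a cone, the functions $f(T,\cdot)$ with $f\in V_k$ span a space of analytic functions of dimension at most three. If this space is nonzero, the Wronskian of a basis has finitely many zeros in $J$. At any other point, only the zero function vanishes together with its first two derivatives. By (4.3), $f_k^0[T,\tau](T,\cdot)$ has this property at $\tau\in J'$. It is therefore identically zero for all $\tau$ in a subinterval $J''$, which we choose common to these cones.

Only the semidefinite cones remain in (4.2). Let $H$ be the set of $(t,y)\in\mathbb R^2$ for which there are positive semidefinite $X_k$ with

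$$g(m)+g'(m)(t-m)-y=\sum_{k\ \text{semidefinite}}\langle A_k(\hat T,m),X_k\rangle\quad\text{for all }m\in J.$$

These equations are affine in $(t,y,X)$, so $H$ is semialgebraic. By (4.2), $(\tau,g(\tau))\in H$ for $\tau\in J''$. Taking $m=\tau$ shows that $(\tau,y)\in H$ implies $y\le g(\tau)$. Thus $g(\tau)=\max\{y:(\tau,y)\in H\}$ is semialgebraic on $J''$, contrary to the choice of $J$. ■

**Remark 4.1** The proof uses exactness and probabilities arbitrarily close to zero. It does not exclude smaller approximate formulations, or smaller formulations designed for one particular set $\mathcal P$.

## 5 Application to robust spectral risk optimization

For $0\le\varrho\le2$, let $\mathbb B(\sigma^0,\varrho)=\{\sigma\in\mathfrak S:\|\sigma-\sigma^0\|_{\mathcal L^1}\le\varrho\}$. This is the $\psi$-ball of [2] when the test functions are all measurable functions bounded by one. Other choices of $\psi$ are not covered here. For scenarios $\xi_1,\dots,\xi_K$, consider

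$$\min_{z\in Z}\ \sup_{p\in\mathcal P}\ \sup_{\sigma\in\mathbb B(\sigma^0,\varrho)}M^p_\sigma\big(f(z,\xi_1),\dots,f(z,\xi_K)\big).\tag{5.1}$$

When $\mathcal P$ is a single point, this is problem (3.5) of [2] for this ball on a finite scenario set.

**Theorem 5.1** *Let $g$ be the distortion function of $\sigma^0$. Let $\mathcal P\subset\Delta_K$ be compact and convex and contain a strictly positive vector. Then for every $x\in\mathbb R^K$,*

$$\sup_{p\in\mathcal P}\ \sup_{\sigma\in\mathbb B(\sigma^0,\varrho)}M_\sigma^p(x)=\max\{x^Tq:\ q\in\Delta_K,\ \|q-y\|_1\le\varrho,\ (p,y)\in\mathcal U_K(g),\ p\in\mathcal P\}.\tag{5.2}$$

*Suppose in addition that $g$ is semialgebraic, and that $\mathcal P$ and $\{(z,x):z\in Z,\ x_i\ge f(z,\xi_i)\ \forall i\}$ have semidefinite formulations of total size $n$. Then (5.1) is equivalent to one semidefinite program of size $n+O(K^3)$, where the constant depends only on $g$.*

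Admissible sets $\mathcal P$ include Wasserstein, total variation, $\chi^2$ and Hellinger balls on the given scenarios, centred at a strictly positive vector.

**Proof.** Number the scenarios so that $x_1\ge\dots\ge x_K$. Put $\bar g=\min\{g+\varrho/2,\,1\}$, and let $H(p)$ be the right side of (2.1) with $\bar g$ in place of $g$.

Every spectrum in the ball has distortion function at most $\bar g$. Choose $u$ with $\int_0^u\sigma^0=\varrho/2$. The spectrum

$$\sigma^0\mathbf 1_{[u,1)}+\frac{\varrho}{2\epsilon}\mathbf 1_{[1-\epsilon,1)}$$

lies in the ball, and its distortion function equals $\bar g$ on $[\epsilon,1]$. So the inner supremum is at most $H(p)$, with equality for strictly positive $p$. Such vectors are dense in $\mathcal P$ and $H$ is continuous. Hence the left side of (5.2) is $\max_{\mathcal P}H$.

On the right side, every feasible $q$ satisfies $q([j])\le\bar g(p([j]))$ for all $j$, so $x^Tq\le H(p)$. For equality, define $y$ and $q$ by $y([j])=g(p([j]))$ and $q([j])=\bar g(p([j]))$. Then $0\le q_j\le y_j$ for $j\ge2$, so $\|q-y\|_1=2(q_1-y_1)\le\varrho$. This proves (5.2).

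By Theorem 2.1(i), the maximization in (5.2) is a semidefinite program. After restriction to the smallest face containing its feasible set, it satisfies Slater's condition. Its dual therefore attains the same value and has constraints linear in $x$. The value is non-decreasing in $x$. Minimizing the dual objective jointly over the dual variables, $z\in Z$ and $x_i\ge f(z,\xi_i)$ thus solves (5.1). ■
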